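# A Short Proof of the Generalization Bound for Continuous Treatments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, elementary proof of the main generalization bound of Wang et al. [1, Theorem 3]. The proof also improves the remainder from $O_p(\alpha/\sqrt[3]{n})$ to $O_p(\alpha/n)$, and it applies to every treatment distribution on $[0,1]$.

## A Related Work

### A.1 Generalization bounds for causal inference

A model of potential outcomes is fitted on one subpopulation and evaluated on others. For binary treatments, Shalit et al. [2] control the resulting change in loss with an Integral Probability Metric (IPM), and Johansson et al. [3] combine this idea with re-weighting. Inequality (5) below is their change-of-distribution step. For continuous treatments, Bellot et al. [4] and Kazemi and Ester [5] bound the counterfactual loss by the dependence between the treatment and a representation of the covariates.

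Wang et al. [1] instead use finitely many subpopulations, one for each window $[t_i,t_i+\delta]$ that starts at an observed treatment. They assume that the covariate distribution is $\alpha$-Lipschitz in the treatment, a condition they take from work on evolving domains [6]. Their Theorem 3, which underlies the algorithm ADMIT, states that

$$\epsilon(f_t)\le \epsilon_w(f_t|T=t)+\mathrm{IPM}_{\Delta max}+O_p\Big(\frac{\alpha}{\sqrt[3]{n}}\Big)+\alpha\delta. \tag{1}$$

The notation is defined in Section B. The bounds in [2, 3, 4, 5] do not involve this discretization, and we know of no proof of (1) other than the original one.

### A.2 Connection with nearest neighbor distances

The mean distance from a new observation to a sample is a classical quantity in nonparametric regression [7, 8]. Lemma 1 is the one-dimensional estimate for it. Neither the estimate nor its proof by symmetry is new (see [8, Chapter 2]), and we include the proof in full. Our contribution is to show that it is all the probability that (1) requires. The refinement in Section B.1 combines the usual greedy covering by intervals with a leave-one-out argument of the kind used in learning theory [9, 10].

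### A.3 Comparison with the proof of Wang et al.

The proof in [1] first bounds the marginal loss by the worst IPM over all treatments in $[0,1]$. It must then control the largest gap between sampled treatments. This takes a partition into cells of equal probability, an occupancy computation, an asymptotic estimate, and a finite ratio $p_{max}/p_{min}$ for the treatment density. A further lemma passes from single treatments to windows.

The marginal loss, however, is an average over treatments. If it is kept as an average, only the *mean* distance to the sample matters, and symmetry bounds that distance directly. The partition, the occupancy computation, the asymptotics and the density condition all disappear. To handle the windows, we use only that a function cannot exceed its own average everywhere.

The complete proof of (1) consists of Lemma 1 and Theorem 1. The material after them is not needed for it. We do not revisit the separate step in [1] that replaces population IPMs by empirical ones.

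## B Proofs

Let $X$ denote the covariates and $T\in[0,1]$ the treatment, with law $P$. Let $p_s$ be the law of $X$ given $T=s$, and let $p_{\Delta s}$ be its law given $T\in[s,s+\delta]$. For a weight function $w$, write $p_t^w=w\,p_t$.

Given a loss $L\ge 0$ and potential outcomes $Y^t$, a hypothesis $f_t$ has per-unit expected loss $l_{f_t}(x)=\mathbb{E}[L(Y^t,f_t(x))\mid X=x]$. Its marginal loss and re-weighted factual loss are

$$\epsilon(f_t)=\mathbb{E}[l_{f_t}(X)],\qquad \epsilon_w(f_t|T=t)=\int l_{f_t}\,dp_t^w .$$

Let $\mathcal G$ be a family of functions, integrable under the distributions being compared. For i.i.d. treatments $t_1,\dots,t_n\sim P$, put

$$\mathrm{IPM}_{\mathcal G}(p,q)=\sup_{g\in\mathcal G}\Big|\int g\,dp-\int g\,dq\Big|,\qquad \mathrm{IPM}_{\Delta max}=\max_{1\le i\le n}\mathrm{IPM}_{\mathcal G}(p_{\Delta t_i},p_t^w).$$

The laws $p_{\Delta t_i}$ are almost surely well defined for every $P$ (Section C.1). The following are the hypotheses of [1, Theorem 3].

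**Assumption 1.** *The per-unit expected loss $l_{f_t}$ belongs to $\mathcal G$, and for some constant $\alpha$ and all $s,u\in[0,1]$,*

$$\mathrm{IPM}_{\mathcal G}(p_s,p_u)\le\alpha|s-u|. \tag{2}$$

**Lemma 1.** *Let $R_n=\int\min_{1\le i\le n}|s-t_i|\,dP(s)$. Then*

$$\mathbb{E}[R_n]\le\frac{2}{n+1}. \tag{3}$$

*Proof.* Draw one more independent treatment $t_0\sim P$, and let $d_i=\min_{j\ne i}|t_i-t_j|$ for $0\le i\le n$. Sort the $n+1$ points. The first has $d_i\le1$. For every other point, $d_i$ is at most the gap to its predecessor, and these gaps add up to at most $1$. Hence $\sum_i d_i\le2$. The $d_i$ are identically distributed, so $\mathbb{E}[R_n]=\mathbb{E}[d_0]\le 2/(n+1)$. □

**Theorem 1.** *Under Assumption 1, almost surely and simultaneously for all $t$, $f_t$, $w$ and $0<\delta<1$,*

$$\epsilon(f_t)\le\epsilon_w(f_t|T=t)+\mathrm{IPM}_{\Delta max}+\alpha R_n+\alpha\delta. \tag{4}$$

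*For each $0<\xi<1$, we have $R_n\le\frac{2}{\xi(n+1)}$ with probability at least $1-\xi$. In particular $\alpha R_n=O_p(\alpha/n)$, which implies (1).*

*Proof.* Put $h(s)=\int l_{f_t}\,dp_s$ and $B=\epsilon_w(f_t|T=t)+\mathrm{IPM}_{\Delta max}$. Since $l_{f_t}\in\mathcal G$, the function $h$ is $\alpha$-Lipschitz by (2). For the same reason, its average over the window $W_i=[t_i,t_i+\delta]\cap[0,1]$ satisfies

$$\frac{1}{P(W_i)}\int_{W_i}h\,dP=\int l_{f_t}\,dp_{\Delta t_i}\le\int l_{f_t}\,dp_t^w+\mathrm{IPM}_{\mathcal G}(p_{\Delta t_i},p_t^w)\le B. \tag{5}$$

So some $u_i\in W_i$ has $h(u_i)\le B$. Therefore, for every $s\in[0,1]$ and every $i$,

$$h(s)\le B+\alpha|s-u_i|\le B+\alpha|s-t_i|+\alpha\delta .$$

Take the minimum over $i$ and integrate against $P$. Since $\int h\,dP=\epsilon(f_t)$, this gives (4). The bound on $R_n$ follows from (3) by Markov's inequality. □

The remainder $R_n$ depends only on $P$ and the sampled treatments. Thus $f_t$, $w$ and $\delta$ may be learned from the same sample, and (4) may be integrated over $t$. This yields the bound for the average dose-response function.

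**Corollary 1.** *Let $L$ be the squared loss, with $Y^t$ square integrable. Write $\mu(t,x)=\mathbb{E}[Y^t|X=x]$, $\mu(t)=\mathbb{E}[\mu(t,X)]$, $\hat\mu(t)=\mathbb{E}[f_t(X)]$ and $\sigma_{min}=\inf_t\mathbb{E}[(Y^t-\mu(t,X))^2]$. Under Assumption 1, the error $\mathrm{EMSE}(\mu,\hat\mu)=\int(\hat\mu-\mu)^2\,dP$ almost surely satisfies*

$$\mathrm{EMSE}(\mu,\hat\mu)\le\int\big(\epsilon_w(f_t|T=t)+\mathrm{IPM}_{\Delta max}\big)\,dP(t)+\alpha R_n+\alpha\delta-\sigma_{min}. \tag{6}$$

*Proof.* As in [1], Jensen's inequality and the bias-variance decomposition give

$$(\hat\mu(t)-\mu(t))^2\le\mathbb{E}[(f_t(X)-\mu(t,X))^2]=\epsilon(f_t)-\mathbb{E}[(Y^t-\mu(t,X))^2]\le\epsilon(f_t)-\sigma_{min}.$$

Insert (4) and integrate over $t$. □

### B.1 Generalization bound without the neighborhood term

The term $\alpha\delta$ arises because we replaced each window by one of its points. If the windows are disjoint, the averages in (5) can be added instead, and the term disappears.

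**Theorem 2.** *Fix $0<\delta<1$. There is a random variable $R_n'\ge0$, depending only on $P$, $\delta$ and $t_1,\dots,t_n$, with $\mathbb{E}[R_n']\le 2/(n+1)$ and the following property. Under Assumption 1, almost surely and simultaneously for all $t$, $f_t$ and $w$,*

$$\epsilon(f_t)\le\epsilon_w(f_t|T=t)+\mathrm{IPM}_{\Delta max}+\alpha R_n'. \tag{7}$$

*Proof.* Define the *anchors* of a finite nonempty set $S\subset[0,1]$ from left to right. The first is $a_1=\min S$, and $a_{j+1}$ is the least point of $S$ above $a_j+\delta$, as long as one exists. The windows $[a_j,a_j+\delta]$ are disjoint, and their union $U(S)$ contains $S$. Set

$$c(s,S)=\begin{cases}0 & \text{if } s\in U(S),\\ 1 & \text{if } s<a_1,\\ s-a_j & \text{otherwise, where } a_j \text{ is the last anchor below } s.\end{cases}$$

Take $S=\{t_1,\dots,t_n\}$ and $R_n'=\int c(s,S)\,dP(s)$, and keep $h$ and $B$ as above.

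By (5) and disjointness, $\int_{U(S)}(h-B)\,dP\le0$. If $s\notin U(S)$, then some window $W_i$ lies entirely within distance $c(s,S)$ of $s$. That window contains $u_i$, so $h(s)-B\le\alpha\,c(s,S)$. Adding the integrals over $U(S)$ and its complement gives (7).

Now draw an independent $t_0\sim P$, and let $c_i=c(t_i,S_i)$, where $S_i=\{t_j:0\le j\le n,\ j\ne i\}$. Suppose $c_i>0$, so that $t_i\notin U(S_i)$. Inserting $t_i$ into $S_i$ leaves the anchors below $t_i$ unchanged and makes $t_i$ the next anchor. Thus $t_i$ is an anchor of the full sample, and it occurs in that sample only once. Moreover, $c_i$ is its distance from the preceding anchor, or $1$ if there is none. The distances telescope, so $\sum_i c_i\le2$. By symmetry, $\mathbb{E}[R_n']=\mathbb{E}[c_0]\le2/(n+1)$. □

## C Details and Examples

### C.1 Sampled windows have positive probability

Let $N=\{s\in[0,1]:P([s,s+\delta])=0\}$, and let $I$ be an interval of length at most $\delta$ that meets $N$. Choose $s_k\in N\cap I$ decreasing to $\inf(N\cap I)$, taking the constant sequence if the infimum is attained. The null windows $[s_k,s_k+\delta]$ cover $N\cap I$. Finitely many such intervals cover $N$, so $P(N)=0$.

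Applying this to $\delta=1/2,1/3,\dots$ shows that, almost surely, $P([t_i,t_i+\delta])>0$ for all $i$ and all $\delta>0$.

### C.2 Two examples

Let $X\in\{0,1\}$ with $p_s(\{1\})=(2-s)/3$, and let $\mathcal G$ consist of all functions from $\{0,1\}$ to $[0,1]$. Take $Y^t=0$, $f_t(x)=x$ and the squared loss, with $t=1$ and $w\equiv1$. Then Assumption 1 holds with $\alpha=1/3$, and

$$\mathrm{IPM}_{\mathcal G}(p_s,p_t^w)=\alpha(1-s),\qquad \epsilon(f_t)-\epsilon_w(f_t|T=t)=\alpha(1-\mathbb{E}[T]).$$

**The order $1/n$.** Let $T=0$ with probability $1/(2n)$, and $T=1$ otherwise. With probability $(1-\frac1{2n})^n\ge\frac12$, every $t_i$ equals $1$. In that case $\mathrm{IPM}_{\Delta max}=0$, while $\epsilon(f_t)-\epsilon_w(f_t|T=t)=\alpha/(2n)$. Hence the order of the remainder in (7) cannot be improved uniformly over $P$.

**The worst treatment.** Let $T$ have density $4s^3$. With probability $(1-\frac1{2n})^n\ge\frac12$,

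$$\max_{s\in[0,1]}\mathrm{IPM}_{\mathcal G}(p_s,p_t^w)-\max_i\mathrm{IPM}_{\mathcal G}(p_{t_i},p_t^w)=\alpha\min_i t_i\ge\alpha(2n)^{-1/4}.$$

This difference is not $O_p(\alpha/\sqrt[3]{n})$. The intermediate estimate [1, Lemma 2] therefore needs a condition on the treatment distribution, although by Theorem 1 the bound (1) needs none.
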